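# Learning with Refutation and Baire Category

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain studied learners that must refute any sample which has no extension they identify. He proved that this requirement costs nothing for learning from texts, but is a restriction for learning from informants. We determine the restriction exactly: a class of r.e. languages can be learned from informants in this way if and only if it is learnable and effectively meager. Jain's theorem for texts holds for informants relative to an oracle if and only if the oracle is high or computes a diagonally nonrecursive function. Coin tosses also suffice. The gap between learning with and without refutation contains a copy of the non-high r.e. degrees, witnessed by classes that are finitely identifiable from text. We also find the exact oracles needed to preserve mind change bounds and to make the theorem for texts uniform.

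## 1 Introduction

In Gold's model [Gol67], a machine receives data about a language and must converge to a grammar for it. The data form either a text, which lists the members of the language, or an informant, which labels every number as a member or a nonmember. The resulting criteria are called **TxtEx** and **InfEx**. Neither asks the machine to recognize inputs that are beyond its ability.

Mukouchi and Arikawa [MA93] introduced machines that refute such inputs. Lange and Watson [LW94] demanded refutation only when a finite sample justifies it. Jain [Jai98] developed these models for general classes of r.e. languages. In his most permissive version, a sample justifies refutation when the machine identifies no input extending it. Refutation may be eventual (**JRef′**) or immediate (**JIRef′**). His Theorems 34 and 35 state that

$$\mathbf{ETxtJIRef}'=\mathbf{ETxtJRef}'=\mathbf{TxtEx},\qquad \mathbf{EInfJIRef}'=\mathbf{EInfJRef}'\not\supseteq\mathbf{TxtEx}.$$

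So refutation is free for texts but not for informants. Jain left the characterization of his criteria open.

Our main results strengthen these two theorems as follows. An oracle is called DNR if it computes a diagonally nonrecursive function.

1. **The exact classes** (Theorem 9). Relative to every oracle, **EInfJIRef′** consists of the classes in **InfEx** that are effectively meager. The same classes result if refutation is weakened to mere failure to converge.
2. **The exact oracles** (Corollary 16). The equality $\mathbf{EInfJIRef}'[B]=\mathbf{InfEx}[B]$ holds iff $B$ is high or DNR. For every other $B$, including $B=\emptyset$, some class finitely identifiable from text is a counterexample.
3. **The intermediate levels** (Theorem 15). For every r.e. set $A$, there is a class finitely identifiable from text that belongs to $\mathbf{EInfJRef}'[B]$ exactly when $A\le_T B$, or $B$ is high, or $B$ is DNR.

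We also show that coin tosses can replace the oracle in the second result, and that preserving mind change bounds takes exactly the halting problem. Section 5 shows that Jain's theorem for texts is uniform in the learner relative to the high oracles only. It also treats his questions on approximate identification and on the delay of refutation.

The closest earlier characterization is due to Jantke [Jan95], for recursive functions. He showed that a machine which recognizes its own incompetence exists iff the class can be enlarged so that such recognition is never needed, and that immediacy makes no difference. Grieser [Gri08] compared several forms of this ability. The first two equalities of Theorem 9 are thus essentially due to Jantke and Jain. The last two are, to our knowledge, new. Characterizations are also given in [JKWZ03, MS03], for criteria in which every unlearned input must be rejected.

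Effective category was applied to learning by Fortnow et al. [FFG+98], who showed that learnable classes can be large. Results of Rupprecht [Rup10] and of Kjos-Hanssen, Merkle and Stephan [KMS11] together show that the *recursive* sets form a meager class relative to $B$ iff $B$ is high or DNR; see [BBNN15]. We extend the positive half of that result to all r.e. sets, and refine Rupprecht's argument for the negative half to obtain Theorem 15. The form of that theorem follows a result of Kummer and Stephan [KS96] on function learning: for r.e. $A$, $\mathbf{Ex}[A]\subseteq\mathbf{Ex}[B]$ iff $A\le_T B$ or $B$ is high.

## 2 Preliminaries

We write $N$ for the natural numbers, $\varphi_e$ for the $e$-th partial recursive function, $W_e$ for its domain, and $K$ for the halting problem. The number $e$ is a *grammar* for $W_e$. For an r.e. set $A$, $A_t$ is the finite part enumerated within $t$ steps, and $W_{e,t}$ is defined likewise. Intervals are intervals of $N$.

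A *text* for $X\subseteq N$ is an infinite sequence listing exactly the elements of $X$. An *informant* for $X$ lists exactly the pairs $(x,\chi_X(x))$. Both may contain repetitions and a pause symbol $\#$, and both are called *presentations*. Their finite initial parts are *segments*, denoted by $\sigma,\tau$. The set of data in $\sigma$ is $\operatorname{content}(\sigma)$. We use $\preceq$ for the prefix relation and $\diamond$ for concatenation of segments.

A *string* is a finite binary string. We identify a string $s$ with the informant segment $(0,s(0)),\dots,(|s|-1,s(|s|-1))$, and write $s\preceq X$ if $s$ is a prefix of $\chi_X$. These prefixes make up the *canonical informant* for $X$. Put $F_s=\{x<|s| : s(x)=1\}$. Let $\operatorname{fin}(s)$ be a grammar for $F_s$ that is computable from $s$ and depends only on $F_s$.

A string $s$ *covers* an informant segment $\sigma$ if $\operatorname{content}(\sigma)\subseteq\operatorname{content}(s)$. It *contradicts* $\sigma$ if the two label some number differently. Let $\operatorname{str}(\sigma)$ be the longest string whose content is included in that of $\sigma$.

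We use the code words $c(k)=(01)^k10$. They have the following property:

$$\text{if } j\ne k,\text{ then } c(j)\text{ has a 1 at a position where } c(k)\text{ has a 0.}\tag{1}$$

The position is $2j$ if $j<k$, and $2k+1$ if $j>k$.

A *machine* is a total recursive map from segments to $N\cup\{?,\perp\}$. Once it outputs the refutation symbol $\perp$, it does so on all extensions. A suffix $[A]$ on a criterion means that total $A$-recursive machines are allowed.

**Definition 1** [Gol67]

(a) $\mathbf M$ *identifies* a presentation of $L$ if its outputs on that presentation converge to a grammar for $L$. It identifies $L$ if it identifies every presentation of $L$, and it identifies a class if it identifies every member.

(b) **TxtEx** and **InfEx** consist of the classes identified by some machine from texts and from informants, respectively.

(c) **TxtFin** is defined like **TxtEx**, except that on texts for members of the class the first output other than ? must be final.

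To count *mind changes*, delete the nonnumeric outputs and count the adjacent unequal pairs. A subscript $n$ on a criterion allows at most $n$ mind changes on each presentation of each member of the class. Clearly $\mathbf{TxtFin}\subseteq\mathbf{InfEx}_0$.

The next two propositions collect the known results that we use.

**Proposition 2** [BB75] *If $\mathbf M$, with or without an oracle, identifies $L$, then it has a locking segment for $L$. This is a segment $\sigma$ of a presentation of $L$ such that $\mathbf M(\sigma)$ is a grammar for $L$, and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every segment $\tau\succeq\sigma$ of a presentation of $L$.*

An oracle $A$ is *high* if $\emptyset''\le_T A'$. It is *DNR* if it computes a total function $d$ with $d(e)\neq\varphi_e(e)$ whenever $\varphi_e(e)$ is defined.

**Proposition 3**

(a) [Mar66] *$A$ is high iff it computes a function that dominates every recursive function. Hence, if $A$ is not high and $f\le_T A$, there is a strictly increasing recursive $g$ with $g(n)>n$ for all $n$ and $g(n)\ge f(n)$ for infinitely many $n$.*

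(b) [KMS11, Theorem 5.1] *If $A$ is neither high nor DNR, then every total $A$-recursive function agrees infinitely often with some total recursive function.*

(c) (Arslanov; see [Soa87]) *Every r.e. set that is DNR computes $K$.*

(d) (Limit lemma; see [Soa87]) *Every partial $A'$-recursive function is, on its domain, the pointwise limit of a total $A$-recursive approximation.*

We express effective category through extension functions, in the manner of [Lut90].

**Definition 4** An *extension function* is a total map $h$ on strings with $s\preceq h(s)$. A set $X$ *meets $h$ at $s$* if $h(s)\preceq X$.

(a) $\mathcal L$ is *$A$-meager* if there is an $A$-recursive extension function that each member of $\mathcal L$ meets at only finitely many strings.

(b) $\mathcal L$ is *$A$-nowhere dense* if there is an $A$-recursive extension function that no member of $\mathcal L$ meets.

A class is *effectively meager* if it is $\emptyset$-meager.

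## 3 Criteria of Refutation

For $a\in N$, let $\operatorname{Rep}^a(\mathbf M)$ be the set of segments of those presentations on which $\mathbf M$ converges to some $e$ such that $W_e$ differs from the presented set in at most $a$ places. For $a=*$, any finite difference is allowed. Thus $\operatorname{Rep}^0(\mathbf M)$ consists of the segments of presentations that $\mathbf M$ identifies.

**Definition 5** [Jai98, Section 5] Suppose $\mathbf M$ identifies $\mathcal L$ from informants.

(a) $\mathbf M$ witnesses $\mathcal L\in\mathbf{EInfJIRef}'$ if $\mathbf M(\sigma)=\perp$ for every $\sigma\notin\operatorname{Rep}^0(\mathbf M)$.

(b) $\mathbf M$ witnesses $\mathcal L\in\mathbf{EInfJRef}'$ if it eventually outputs $\perp$ on every informant that has a segment outside $\operatorname{Rep}^0(\mathbf M)$.

The versions for texts are **ETxtJIRef′** and **ETxtJRef′**.

We place these criteria between a stronger one and a weaker one.

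**Definition 6**

(a) $\mathbf M$ is *dense* if it never outputs $\perp$ and every segment begins a presentation of some language that $\mathbf M$ identifies. **InfDense** consists of the classes identified from informants by dense machines.

(b) $\mathbf M$ witnesses $\mathcal L\in\mathbf{InfWRef}^a$ (weak refutation) if it identifies $\mathcal L$ from informants, and does not converge to a number on any informant that has a segment outside $\operatorname{Rep}^a(\mathbf M)$.

A dense machine satisfies Definition 5 because nothing is left for it to refute. Jain's proof for texts works in this way, and so do our positive results for these criteria.

The remaining criteria judge samples by the class rather than by the machine. Let $\operatorname{Cons}_{\mathcal L}$ be the set of segments of presentations of members of $\mathcal L$.

**Definition 7** [LW94, Jai98] The criteria **InfJIRef**, **InfJRef**, **TxtJIRef** and **TxtJRef** are obtained from Definition 5 by replacing $\operatorname{Rep}^0(\mathbf M)$ with $\operatorname{Cons}_{\mathcal L}$. The criteria **EInfJRef** and **ETxtJRef** are like **InfJRef** and **TxtJRef**, except that a presentation identified by $\mathbf M$ need not be refuted.

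## 4 Results

In this section machines read informants, except where **TxtFin** is concerned.

### 4.1 Characterization Results

The following construction enlarges a learner along an extension function. Given $\mathbf M$ and $h$, define on strings

$$P(u)=\begin{cases}\operatorname{fin}(u)&\text{if }u=h(s)0^k\text{ for some }s\preceq u\text{ and }k\ge0,\\ \mathbf M(u),\text{ with }\perp\text{ replaced by ?}&\text{otherwise.}\end{cases}$$

Put $\mathbf M_h(\sigma)=P(\operatorname{str}(\sigma))$. This machine is computable from $\mathbf M$ and $h$.

**Lemma 8** *The machine $\mathbf M_h$ is dense. Moreover, suppose $\mathbf M$ identifies $L$.*

*(a) If $L$ meets $h$ at only finitely many strings, then $\mathbf M_h$ identifies $L$.*

*(b) If $L$ never meets $h$, then $\mathbf M_h$ agrees with $\mathbf M$ on the canonical informant for $L$. On any informant for $L$, it makes at most as many mind changes as $\mathbf M$ makes on the canonical one.*

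PROOF. Along any informant for a set $X$, the strings $\operatorname{str}(\sigma)$ are prefixes of $\chi_X$ whose lengths are nondecreasing and unbounded. So $\mathbf M_h$ identifies $X$ whenever $P$ converges on $\chi_X$ to a grammar for $X$. In particular, it identifies every $F_{h(s)}$. Any segment $\sigma$ is covered by some string $s$, and then $\sigma$ begins an informant for $F_{h(s)}$. Hence $\mathbf M_h$ is dense.

(a) If $L=F_{h(s)}$ for some $s$, we are done. Otherwise, for each of the finitely many $s$ with $h(s)\preceq L$, the sequence $\chi_L$ has a 1 beyond $h(s)$. Therefore $P(u)=\mathbf M(u)$ for all sufficiently long $u\preceq L$.

(b) Here $P(u)=\mathbf M(u)$ for all $u\preceq L$. The outputs of $\mathbf M_h$ on an informant for $L$ arise from this sequence by omitting and repeating terms, which cannot add mind changes. ∎

The next theorem shows that this construction captures every class learnable with even the weak form of refutation.

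**Theorem 9** *For every oracle $A$ and every $a\in N$,*

$$\mathbf{InfDense}[A]=\mathbf{EInfJIRef}'[A]=\mathbf{EInfJRef}'[A]=\mathbf{InfWRef}^a[A]=\{\mathcal L\in\mathbf{InfEx}[A]:\mathcal L\text{ is }A\text{-meager}\}.$$

PROOF. By definition, each of the first three collections is contained in the next. By Lemma 8, the last is contained in the first. So let $\mathbf M$ witness $\mathcal L\in\mathbf{InfWRef}^a[A]$. We must show that $\mathcal L$ is $A$-meager.

Say that a string $t$ *spoils* a segment $\sigma$ if

- $t$ contradicts $\sigma$, or
- $t$ covers some $\tau\succeq\sigma$ with $\mathbf M(\tau)\notin N$ or $\mathbf M(\tau)\ne\mathbf M(\sigma)$.

This relation is r.e. in $A$ and is preserved when $t$ is extended.

We claim that for all $s$ and $\sigma$, some $t\succeq s$ spoils $\sigma$. We may assume that $s$ does not contradict $\sigma$, so that $\sigma\diamond s$ is a segment. If $\mathbf M(\sigma)\notin N$, take any $t$ covering $\sigma\diamond s$.

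Suppose instead that $\mathbf M(\sigma)=e\in N$. Choose $a+1$ numbers $x$ not mentioned in $\sigma\diamond s$, and append the pairs $(x,1-\chi_{W_e}(x))$ to obtain $\sigma'$. If $\mathbf M$ output $e$ on every extension of $\sigma'$, then $\sigma'\notin\operatorname{Rep}^a(\mathbf M)$, although $\mathbf M$ converges to a number on the informants extending $\sigma'$. Definition 6(b) forbids this. So $\mathbf M(\tau)\ne e$ for some $\tau\succeq\sigma'$. Any $t$ covering $\tau$ extends $s$ and spoils $\sigma$, which proves the claim.

Let $\sigma_0,\sigma_1,\dots$ be an effective list of all segments. By the claim, successive $A$-recursive searches find a string $h(s)\succeq s$ that spoils $\sigma_0,\dots,\sigma_{|s|}$. Let $L\in\mathcal L$, and let $\sigma_i$ be a locking segment for $L$. No prefix of $\chi_L$ spoils $\sigma_i$. Thus $L$ meets $h$ only at strings of length less than $i$. ∎

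The characterization also applies to the criteria of Definition 7, once subclasses are admitted.

**Corollary 10** *Let $\mathbf J$ be **InfJIRef**, **InfJRef** or **EInfJRef**. A class has a superclass in $\mathbf J$ iff it is in **InfEx** and is effectively meager.*

PROOF. A dense machine witnesses that the class of all languages it identifies is in $\mathbf J$. Conversely, $\mathbf J\subseteq\mathbf{EInfJRef}'$, because $\operatorname{Cons}_{\mathcal L}\subseteq\operatorname{Rep}^0(\mathbf M)$ whenever $\mathbf M$ identifies $\mathcal L$. Learnability and meagerness pass to subclasses, so Theorem 9 gives both directions. ∎

When mind changes are bounded, nowhere density takes the place of meagerness.

**Theorem 11** *For every $A$ and every $n\in N$,*

$$\mathbf{EInfJIRef}'_n[A]=\mathbf{EInfJRef}'_n[A]=\{\mathcal L\in\mathbf{InfEx}_n[A]:\mathcal L\text{ is }A\text{-nowhere dense}\}.$$

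PROOF. By Lemma 8 it suffices to show that $\mathcal L$ is $A$-nowhere dense when some $\mathbf M$ witnesses $\mathcal L\in\mathbf{EInfJRef}'_n[A]$.

We claim that every string $s$ extends to a segment $\tau$ along which $\mathbf M$ outputs $\perp$ or makes more than $n$ mind changes. Suppose that no extension of $s$ receives $\perp$. Then all extensions of $s$ lie in $\operatorname{Rep}^0(\mathbf M)$, so one of them receives a number $e$. Append a pair that disagrees with $W_e$. The resulting segment is again in $\operatorname{Rep}^0(\mathbf M)$, so a further extension receives a number other than $e$. Repeating this step proves the claim.

Search for such a $\tau$, and let $h(s)$ be a string covering it. Every set extending $h(s)$ has an informant beginning with $\tau$, and hence is not in $\mathcal L$. ∎

### 4.2 Containment Results

We now give the analogue, for informants, of Jain's theorem for texts.

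**Theorem 12** *If $A$ is high or DNR, then the class of all r.e. sets is $A$-meager. Consequently $\mathbf{EInfJIRef}'[A]=\mathbf{InfEx}[A]$.*

PROOF. The second statement follows from the first by Theorem 9.

*Case 1: $A$ is high.* Let $d\le_T A$ dominate all recursive functions, and put $h(s)=s0^{d(|s|)}1$. A set that meets $h$ at $s$ has an element $\ge|s|$, so a finite set meets $h$ finitely often. If $L$ is infinite and r.e., there is a recursive $f$ such that $L\cap[n,n+f(n))\ne\emptyset$ for all $n$. Since $d(n)\geq f(n)$ for almost all $n$, $L$ also meets $h$ finitely often.

*Case 2: $A$ is DNR,* by a function $d$. Let $\psi(e,n)$ be the first $k$ found, in a dovetailed search, such that
$$\{n+x:x\in F_{c(k)}\}\subseteq W_e .$$
If $t\,c(k)\preceq W_e$, then by (1) $k$ is the only number passing this test for $n=|t|$. In that case $\psi(e,|t|)=k$.

Choose a recursive $r$ with $\varphi_{r(e,n)}(y)=\psi(e,n)$ for all $y$. Then $d(r(e,n))$ never equals $\psi(e,n)$. Hence, for all $t$ and $e$,
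$$t\,c\big(d(r(e,|t|))\big)\not\preceq W_e .$$
Starting from $s$, make this extension successively for $e=0,\dots,|s|$, and call the result $h(s)$. Then $W_e$ meets $h$ only at strings of length less than $e$. ∎

Randomness can be used in place of the oracle, and it rarely disturbs the original learner.

**Theorem 13** *From a machine $\mathbf M$ and $m\in N$ one can effectively construct a coin-tossing machine with the following properties.*

*(a) It is dense for every outcome of the tosses.*

*(b) With probability 1, it identifies all the languages that $\mathbf M$ identifies.*

*(c) For each such language, with probability at least $1-2^{-m}$ it agrees with $\mathbf M$ along the entire canonical informant.*

PROOF. Cut the sequence of tosses into blocks $z_0,z_1,\dots$ with $|z_n|=n+m+1$. Put $h(s)=sz_{|s|}$ and run $\mathbf M_h$. A fixed set meets $h$ at its prefix of length $n$ with probability $2^{-n-m-1}$. So it meets $h$ at all with probability at most $2^{-m}$, and infinitely often with probability 0. There are only countably many r.e. sets, so Lemma 8 gives all three statements. ∎

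### 4.3 Separation Results

The following lemma comes from Rupprecht's argument [Rup10], as presented in [BBNN15, Theorem 4.2]. We include the proof because we need its intervals and the set $G$ explicitly.

**Lemma 14** *Suppose $B$ is neither high nor DNR, and $h$ is a $B$-recursive extension function. Then there are a recursive sequence $p_0<q_0<p_1<q_1<\cdots$, a recursive set $Y$, and an infinite set $G\le_T B$ with the following property. If $j\in G$ and $X$ agrees with $Y$ on $[p_j,q_j)$, then $X$ meets $h$ at a string of length at least $p_j$.*

PROOF. For each $m$, list the strings of length $m$ as $s_1,\dots,s_{2^m}$. Let $v_0$ be empty, define $v_i$ by $s_iv_i=h(s_iv_{i-1})$, and put $w_m=v_{2^m}$. Every set whose characteristic sequence shows $w_m$ starting at position $m$ meets $h$ at a string of length at least $m$. The map $m\mapsto w_m$ is $B$-recursive.

Apply Proposition 3(a) to $m\mapsto m+|w_m|$ to obtain $g$. Let $n_0=0$ and $n_{k+1}=g(n_k)$. If $g(m)\ge m+|w_m|$ and $n_k\le m<n_{k+1}$, then $m+|w_m|\le n_{k+2}$. Infinitely many $k$ arise in this way, so infinitely many of them have the same residue $r$ modulo 3. Put $p_j=n_{3j+r}$ and $q_j=n_{3j+r+2}$.

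Call a pair $(j,v)$ *admissible* if $v$ is a string of length $q_j-p_j$. Call it *good* if, in addition, there is an $m\ge p_j$ with $m+|w_m|\le q_j$ such that $v$ shows $w_m$ starting at position $m-p_j$. Goodness is decidable in $B$, and good pairs exist for infinitely many $j$. So there is an $f\le_T B$ such that $f(n)$ codes a list of $n+1$ good pairs with distinct first components, all at least $n$. By Proposition 3(b), some recursive $f'$ agrees with $f$ infinitely often.

We define $Y$ in stages.

*Stage $n$.* Do nothing unless $f'(n)$ codes a list of $n+1$ admissible pairs with distinct first components, all at least $n$. If it does, select the first pair $(j,v)$ in the list whose $j$ was not selected at an earlier stage. Let $Y$ follow $v$ on $[p_j,q_j)$.

Numbers outside the selected intervals are not in $Y$. An index $j$ can be selected only at a stage $n\le j$, so $Y$ is recursive. Let $G$ be the set of $j$ that form a good pair with the bits of $Y$ on $[p_j,q_j)$. Then $G\le_T B$, and $G$ has the required property. Whenever $f'(n)=f(n)$, stage $n$ selects a member of $G$ that is at least $n$. So $G$ is infinite. ∎

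The next theorem determines, for a family of very easily learned classes, all the oracles that permit refutation.

**Theorem 15** *For every r.e. set $A$ there is a class $\mathcal L_A\in\mathbf{TxtFin}$ of recursive languages such that, for every oracle $B$,*

$$\mathcal L_A\in\mathbf{EInfJRef}'[B]\iff A\le_T B,\ \text{or } B\text{ is high, or } B\text{ is DNR}.$$

PROOF. Put
$$L_e=F_{c(e)}\cup\{x\in W_e:x\ge 2e+2\}.$$
This is a finite variant of $W_e$, and a grammar for it can be computed from $e$. By (1), $F_{c(j)}\subseteq L_e$ iff $j=e$. So $\{L_e:e\in N\}\in\mathbf{TxtFin}$: the learner waits until some $F_{c(e)}$ has appeared and then outputs the grammar for $L_e$.

Let $\mu(m)$ be the least $t\ge m$ with $A_t\cap[0,m)=A\cap[0,m)$. The function $\mu$ is nondecreasing and $A$-recursive. Define
$$\mathcal L_A=\{L_e: L_e\text{ is recursive, and } L_e\cap[m,\mu(m)]\neq\emptyset\text{ for almost all }m\}.$$
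The function $s\mapsto s0^{\mu(|s|)+1}$ shows that $\mathcal L_A$ is $A$-meager. Theorems 9 and 12 now give the implication from right to left.

For the converse, suppose that $A\not\le_T B$ and that $B$ is neither high nor DNR. Let $h\le_T B$ be any extension function. By Theorem 9 it suffices to find a member of $\mathcal L_A$ that meets $h$ infinitely often. Take $p_j,q_j,Y,G$ from Lemma 14. We shall copy $Y$ only on intervals that are short compared with $\mu$. Their indices form the r.e. set
$$U=\{j:\mu(p_j)>q_j\}=\{j:A_{q_j}\cap[0,p_j)\ne A\cap[0,p_j)\}.$$

First, $U\cap G$ is infinite. Otherwise, given $x$, we could use $B$ to find $j\in G$ larger than every member of $U\cap G$ and with $p_j>x$. Then $x\in A$ iff $x\in A_{q_j}$, which gives $A\le_T B$.

Second, $U$ has a recursive subset $R$ such that $R\cap G$ is infinite. Let $f(n)$ be the least $t$ such that $U_t\cap G$ contains a number $\ge n$. This function is total and $B$-recursive. Take $g$ from Proposition 3(a), and put $R=\{j:j\in U_{g(j)}\}$. Whenever $g(n)\ge f(n)$, some $j\ge n$ in $G$ lies in $U_{f(n)}\subseteq U_{g(j)}$, and hence in $R$.

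Now let $X$ agree with $Y$ on $[p_j,q_j)$ for each $j\in R$, and let $X$ contain every number outside these intervals. Then $X$ is recursive and contains every $q_j$. If $m\notin X$, then $m\in[p_j,q_j)$ for some $j\in R\subseteq U$, and so
$$m<q_j<\mu(p_j)\le\mu(m).$$
Thus $X\cap[m,\mu(m)]\ne\emptyset$ for all $m$.

Choose $e$ with $W_e=X$. Since $L_e$ is a finite variant of $X$, it belongs to $\mathcal L_A$, and it agrees with $Y$ on $[p_j,q_j)$ for almost all $j\in R\cap G$. By Lemma 14, it meets $h$ infinitely often. ∎

**Corollary 16** *For every oracle $B$, the following are equivalent.*

*(a) $\mathbf{EInfJIRef}'[B]=\mathbf{InfEx}[B]$.*

*(b) $\mathbf{TxtFin}\subseteq\mathbf{EInfJRef}'[B]$.*

*(c) $B$ is high or DNR.*

PROOF. Theorem 12 shows that (c) implies (a), and (a) clearly implies (b). For (b) implies (c), apply Theorem 15 with $A=K$, and note that every oracle computing $K$ is high. ∎

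With $B=\emptyset$ and Theorem 9, we get $\mathbf{TxtFin}\not\subseteq\mathbf{InfWRef}^a$ for every $a\in N$. This strengthens [Jai98, Theorem 35], where the separating class is only shown to be in **TxtEx**.

To describe the gap between **EInfJRef′** and **InfEx**, put $\mathbf D[A]=\mathbf{InfEx}\cap\mathbf{EInfJRef}'[A]$. Then $\mathbf D[\emptyset]=\mathbf{EInfJRef}'$ and $\mathbf D[K]=\mathbf{InfEx}$.

**Corollary 17** *For r.e. sets $A$ and $B$, $\mathbf D[A]\subseteq\mathbf D[B]$ iff $A\le_T B$ or $B$ is high. In particular, the partial order of the non-high r.e. degrees embeds between **EInfJRef′** and **InfEx**.*

PROOF. The inclusion is clear if $A\le_T B$, and follows from Theorem 12 if $B$ is high. For the converse, apply Theorem 15 to $\mathcal L_A\in\mathbf D[A]$. By Proposition 3(c), an r.e. set that is DNR is high. ∎

Keeping the number of mind changes bounded requires a stronger oracle.

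**Theorem 18**

*(a) If $K\le_T A$, then $\mathbf{InfEx}_n\subseteq\mathbf{EInfJIRef}'_n[A]$ for all $n$.*

*(b) There is a class in **TxtFin** that belongs to $\bigcup_n\mathbf{EInfJRef}'_n[A]$ only if $K\le_T A$.*

PROOF. (a) Let $\mathbf M$ witness $\mathcal L\in\mathbf{InfEx}_n$. For a string $t$, let $b(t)$ be 0 if $\mathbf M$ outputs no number along $t$, and one more than its number of mind changes along $t$ otherwise. Starting from $t=s$, use $K$ to replace $t$ by an extension with a larger value of $b$, as long as one exists and $b(t)\le n+1$. Consider the final $t$.

If $b(t)=0$ or $b(t)>n+1$, no member of $\mathcal L$ extends $t$, and we put $h(s)=t$. Otherwise let $e$ be the last number output along $t$. The only possible member of $\mathcal L$ extending $t$ is $W_e$. Let $h(s)$ be $t$ followed by the bit $1-\chi_{W_e}(|t|)$. Thus $\mathcal L$ is $K$-nowhere dense, and Theorem 11 applies.

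(b) For $i\in K$, let $t_i$ be the least $t$ with $i\in K_t$. Write $\bar v$ for the bitwise complement of $v$, and put
$$\mathcal L=\{F_{c(i)v\bar v}: i\in K,\ |v|=t_i\}.$$
A learner reading a text finds $i$ by (1), then finds $t_i$, and then waits for all $i+1+t_i$ elements of the language. So $\mathcal L\in\mathbf{TxtFin}$.

If $\mathcal L\in\mathbf{EInfJRef}'_n[A]$, Theorem 11 gives an extension function $h\le_T A$ that no member of $\mathcal L$ meets. If $i\in K$ and $t_i\ge|h(c(i))|$, some member of $\mathcal L$ would extend $h(c(i))$. Hence $i\in K$ iff $i\in K_{|h(c(i))|}$, and $K\le_T A$. ∎

## 5 Variations

### 5.1 Uniformity for Texts

Jain's proof that $\mathbf{TxtEx}=\mathbf{ETxtJIRef}'$ splits into two cases according to whether $N$ is learned. We determine what it takes to avoid this nonconstructive step.

Call $A$ *uniformizing* if there is a partial $A$-recursive $\Psi$ with the following property. Whenever $p$ is a program for a text machine $\mathbf M$, the map $\Psi(p,\cdot)$ is a machine witnessing that the class of languages identified by $\mathbf M$ is in $\mathbf{ETxtJRef}'[A]$.

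**Theorem 19** *An oracle is uniformizing iff it is high. For a high oracle, the machines $\Psi(p,\cdot)$ can be made dense.*

PROOF. Suppose $A$ is uniformizing. Let $\mathbf M'_e$ be obtained by applying $\Psi$ to the machine that always outputs $e$. Then $\mathbf M'_e$ identifies $W_e$. We claim that
$$W_e=N\iff(\exists\sigma)\big[\operatorname{content}(\sigma)\subseteq W_e\ \wedge\ (\forall\tau\succeq\sigma)\ \mathbf M'_e(\tau)=\mathbf M'_e(\sigma)\big].$$
If $W_e=N$, take a locking segment. Conversely, such a $\sigma$ begins a text for $W_e$, so $\mathbf M'_e(\sigma)$ is a grammar for $W_e$. If there were an $x\notin W_e$, then texts extending $\sigma\diamond x$ would be neither identified nor refuted, contrary to Definition 5.

So the $\Pi_2$-complete set $\{e:W_e=N\}$ is $\Sigma_2$ in $A$. It is therefore recursive in $A'$, and $A$ is high.

Now suppose $A$ is high, and let $\mathbf M$ be given. Replace its outputs $\perp$ by ?. Call $\sigma$ *stable* if $\mathbf M(\tau)=\mathbf M(\sigma)\in N$ for all $\tau\succeq\sigma$. Using $\emptyset''$, decide whether a stable segment exists. If so, find one, say $\sigma$, and decide whether $W_{\mathbf M(\sigma)}=N$.

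*Case 1: Both answers are yes.* Let $\mathbf M^\sigma(\tau)$ be $\mathbf M(\sigma)$ if $\operatorname{content}(\sigma)\subseteq\operatorname{content}(\tau)$, and $\mathbf M(\tau)$ otherwise. This machine identifies $N$, so it is dense. It loses no language, since the only superset of $\operatorname{content}(\sigma)$ that $\mathbf M$ can identify is $N$.

*Case 2: Otherwise.* By Proposition 2, $\mathbf M$ does not identify $N$. As in [Ful90, Jai98], let $\mathbf M^0(\tau)$ be a canonical grammar for $\operatorname{content}(\tau)$ if that set has the form $[0,k)$, and $\mathbf M(\tau)$ otherwise. This machine identifies every $[0,k)$, so it is dense. On a text for any other set $L\neq N$, it eventually agrees with $\mathbf M$.

The choice between $\mathbf M^0$ and the machines $\mathbf M^\sigma$ is partial recursive in $A'$, as a function of $p$. By Proposition 3(d), $A$ computes a sequence of such choices that converges to it. Let $\Psi(p,\tau)$ apply the $|\tau|$-th choice to $\tau$. This machine never outputs $\perp$, and it identifies the same languages as the limiting choice. ∎

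### 5.2 Approximate and Behaviourally Correct Identification

Jain [Jai98, Section 6] suggested allowing a machine to approximate the inputs that it neither identifies nor refutes. By Theorem 9, a fixed bound on the number of errors gains nothing in our setting. The next theorem shows that an arbitrary finite number of errors removes the restriction entirely.

The same is true of *behaviourally correct* identification [CL82], in which almost all outputs must be grammars for the target but need not be equal.

**Theorem 20** *From an informant machine $\mathbf M$ one can effectively obtain each of the following.*

*(a) A machine that identifies every language $\mathbf M$ identifies, and that converges to a grammar for a finite set on every informant for a finite set. Hence $\mathbf{InfWRef}^*=\mathbf{InfEx}$.*

*(b) A machine that identifies, behaviourally correctly, every finite set and every language that $\mathbf M$ identifies behaviourally correctly.*

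In both cases every segment extends to an informant on which the new machine succeeds in the relevant sense, so no refutation is ever due.

PROOF. As in Lemma 8, it suffices to define a map $P$ on strings and to use $P\circ\operatorname{str}$. Let $\hat u$ be $u$ without its trailing zeros. Along an infinite set $|\hat u|$ tends to infinity, and along a finite set $\hat u$ is eventually constant.

(a) Let $P(u)=\operatorname{fin}(u)$ if one of the following holds, and let $P(u)=\mathbf M(u)$ otherwise:

- some $v$ with $\hat u\preceq v\preceq u$ has $\mathbf M(v)\notin N$ or $\mathbf M(v)\neq\mathbf M(\hat u)$;
- $\mathbf M(\hat u)=e\in N$ and $W_{e,|u|}\cap[|\hat u|,|u|)\ne\emptyset$.

Along an infinite language identified by $\mathbf M$, both conditions eventually fail forever.

Along a finite set $L$, once $\hat u$ is constant, either condition stays true if it becomes true. In that event $P$ converges to a grammar for $L$. Otherwise $P$ and $\mathbf M$ converge to the same $e$, and $W_e\subseteq[0,|\hat u|)$. So $W_e$ is finite, and it equals $L$ if $\mathbf M$ identifies $L$.

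(b) Replace the nonnumeric outputs of $\mathbf M$ by a grammar for $\emptyset$. Let $P(u)=\operatorname{fin}(u)$ if, for some $v$ with $\hat u\preceq v\preceq u$, the set $W_{\mathbf M(v),|u|}$ contains an $x<|u|$ with $u(x)=0$. Otherwise let $P(u)$ be a grammar for $W_{\mathbf M(u)}\cup F_u$.

Along an infinite language that $\mathbf M$ learns, eventually only the second clause applies, and its output is correct. Along a finite set $L$, either the first clause eventually always applies, or $W_{\mathbf M(u)}\subseteq L$ for all long $u\preceq L$. In both cases almost all outputs are grammars for $L$. ∎

### 5.3 The Delay of Refutation

For the criteria of Definition 7, Jain separated immediate from eventual refutation [Jai98, Corollary 30]. He asked what hierarchy arises from quantifying the delay. An elementary extension of his argument gives an answer.

Let $\mathbf J$ be **TxtJRef**, **ETxtJRef**, **InfJRef** or **EInfJRef**. Write $\mathcal L\in\mathbf J\langle B\rangle$ if a recursive $\mathbf M$ witnesses $\mathcal L\in\mathbf J$ and some total $B$-recursive $d$ bounds its delay. This means that whenever $\mathbf M$ is required to refute a presentation, and $\sigma\notin\operatorname{Cons}_{\mathcal L}$ is a segment of it, $\mathbf M$ does so within $d(\sigma)$ steps after $\sigma$.

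**Theorem 21** *$\mathcal L\in\mathbf J\langle B\rangle$ iff $\mathcal L$ is identifiable from the relevant kind of presentation and the complement of $\operatorname{Cons}_{\mathcal L}$ is both r.e. and $B$-recursive. Consequently, for r.e. $A$ and arbitrary $B$, $\mathbf J\langle A\rangle\subseteq\mathbf J\langle B\rangle$ iff $A\le_T B$.*

PROOF. Let $\mathbf M$ and $d$ be given. If $\sigma\in\operatorname{Cons}_{\mathcal L}$, then $\mathbf M(\sigma\diamond\#^k)\ne\perp$ for all $k$. If $\sigma\notin\operatorname{Cons}_{\mathcal L}$, extend $\sigma\diamond\#^{d(\sigma)}$ to a presentation of a non-r.e. set. This presentation must be refuted, so $\mathbf M(\sigma\diamond\#^{d(\sigma)})=\perp$. Thus the complement of $\operatorname{Cons}_{\mathcal L}$ is r.e. and $B$-recursive.

Conversely, take a learner for $\mathcal L$. Make it refute $\tau$ whenever some $\sigma\preceq\tau$ is enumerated into the complement within $|\tau|$ steps. Let $d(\sigma)$ be the enumeration time of $\sigma$, or 0 if $\sigma\in\operatorname{Cons}_{\mathcal L}$. This function is $B$-recursive and bounds the delay.

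For the last statement, consider $\{\emptyset\}\cup\{\{i\}:i\notin A\}$, a variant of the class in [Jai98, Theorem 28]. It is identifiable, and the complement of its set $\operatorname{Cons}$ is r.e. and Turing equivalent to $A$. ∎

In particular, a recursive bound on the delay is equivalent to immediate refutation, and the levels $\mathbf J\langle A\rangle$ for r.e. $A$ are ordered exactly like the r.e. degrees.

## 6 Conclusions

When a learner must refute the samples that it cannot extend to a success, effective Baire category is the only additional obstacle to learning from informants. A learnable class admits such a learner iff it is effectively meager. It admits one within the same mind change bound iff it is effectively nowhere dense. The first obstacle is removed by exactly the high or DNR oracles, and the second by exactly the oracles computing $K$. For texts there is no obstacle, but constructing the learner uniformly takes exactly a high oracle.

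Two questions remain. We have not characterized **EInfJRef** and **ETxtJRef** themselves without a bound on the delay. We also do not know when $\mathbf D[A]\subseteq\mathbf D[B]$ holds for arbitrary $A$, and in particular which oracles satisfy $\mathbf D[A]=\mathbf{EInfJRef}'$.
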